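# Sharp Tracking Bounds in Time-Varying Optimization for Stochastic Multi-Agent Systems with State-Dependent Hessians

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Huang showed that the prediction-correction protocol tracks a moving minimizer with mean-square error $O(\bar\sigma^2)$ under Brownian noise of size $\bar\sigma$, provided the Hessian does not depend on the state. We determine how far this assumption can be relaxed for small noise. The costs are strongly convex, vary at a bounded rate, and have bounded Hessians that are $\alpha$-Hölder in the state, with $\alpha>0$. For bounded diffusion, the worst-case error of the centralized protocol has exact order $\bar\sigma^{\min\{2,4\alpha\}}$, in every dimension and at every fixed gain. For uniformly elliptic $\beta$-Hölder diffusion, the exponent is $\min\{2,4\alpha+4\min(\alpha,\beta)\}$. No memoryless predictor with a finite-gain correction improves these orders. For bounded diffusion, no deterministic, bounded, uniformly positive definite Hessian estimator gains more than a logarithm. For constant diffusion, a randomized predictor with memory restores $O(\bar\sigma^2)$. Without a Hölder bound, arbitrarily small noise can cause exponential instability at low gain. We also show that the distributed bound of Li and Huang fails under its stated assumptions.

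## I. Introduction

In a time-varying optimization problem (TV-OP), agents must follow the minimizer $x_t^*$ of a changing cost $F(t,x)$. The basic continuous-time protocol is
$$u=-\gamma\nabla F(t,x_t)-\nabla^2F(t,x_t)^{-1}\nabla_{xt}F(t,x_t).\tag{1}$$
The first term corrects the present error, and the second predicts the motion of the minimizer.

Without noise, such protocols are well understood. Rahili and Ren [2] developed centralized and distributed versions, Fazlyab et al. [3] treated constraints, and Simonetto et al. [4] studied discrete time. For strongly convex costs, (1) converges exponentially at every gain $\gamma>0$, however the Hessian varies with the state.

Stochastic TV-OPs have mostly been studied in discrete time, with noise in the sampled costs or derivatives [6]–[8]. The work closest to ours is that of Li and Huang [1], who put Brownian noise in the dynamics of the agents. They bound the mean-square error of (1) by $O(\bar\sigma^2)$ when the gain is large enough and the Hessian is independent of the state, so that the cost is quadratic. They state a distributed counterpart in which only the sum of the local Hessians must be independent of the state. Their later scheme [5] allows non-quadratic costs but has no prediction term.

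The deterministic theory suggests that the restriction on the Hessian is only technical. We show that it is not. The contributions are as follows, for costs with bounded Hessians and a bounded rate of variation.

1. We find the exact small-noise order of the worst-case error of (1). Under the noise assumption of [1], the bound $O(\bar\sigma^2)$ extends to $\alpha$-Hölder Hessians if and only if $\alpha\ge1/2$. For uniformly elliptic $\beta$-Hölder diffusion, the condition is $\alpha+\min\{\alpha,\beta\}\ge1/2$. The lower bounds hold for every memoryless predictor with a finite-gain correction (Theorems III.1 and III.2).
2. We examine whether memory helps. Under the noise assumption of [1], deterministic Hessian estimators with spectrum in a fixed positive interval cannot improve the exponent. For constant diffusion, a dithered predictor attains $O(\bar\sigma^2)$ for every $\alpha>0$ (Theorems III.3 and III.4).
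3. We give a counterexample to [1, Theorem IV.3] on every admissible graph with at least two agents (Theorem IV.1).
4. The gain condition of [1] is unnecessary for Hölder Hessians and small noise. Without a Hölder bound, it cannot be relaxed by more than a factor that tends to 2 as the condition number grows (Section V).

The lower bounds concern protocols that, like those of [1], have fixed gains and predict from derivatives measured at the agent's own state. An agent that can evaluate $F$ anywhere could instead follow a simulated noise-free trajectory.

Several of our ingredients are classical. State-dependent noise can induce transport [9], and oscillations on the length scale $\bar\sigma^2$ form the critical regime of small-noise homogenization [10]. The bias from averaging inverse Hessians is known in distributed Newton methods [11]. Our upper bounds use Zvonkin's change of variables [12], [13], Bony's paraproduct [14], and the forward-backward Itô formula [15]. Zero-noise limits for a fixed rough scalar drift are studied in [16]. We are not aware of earlier tracking bounds of the kinds listed above.

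Section II collects preliminaries. Sections III and IV treat the centralized and distributed problems. Section V gives examples of instability, and Section VI concludes.

## II. Preliminaries

### A. Graph theory and notations

As in [1], the graph on $N$ agents is strongly connected and detail-balanced. After rescaling the rows of its adjacency matrix, we obtain symmetric weights $\tilde a_{ij}$ of a connected graph.

We write $g=\nabla F$, $H=\nabla^2F$, $w=\nabla_{xt}F$ and $e_t=x_t-x_t^*$. Euclidean and operator norms are denoted by $|\cdot|$, and $\mathrm{sig}^p(x)=\mathrm{sign}(x)|x|^p$. The operator $A:\nabla^2=\sum A_{kl}\partial_k\partial_l$ acts componentwise.

In Sections II–IV, the positive constants $c,C$ and those in $O(\cdot)$ depend only on the dimension, class constants, exponents, gains and graph. In particular, they do not depend on $\bar\sigma$ or on time.

### B. Basic knowledge

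Let $f^r$ be the spatial convolution of $f$ with a smooth, even probability density rescaled to the ball of radius $r$. If $f$ is $\alpha$-Hölder, then $|f-f^r|\le Cr^\alpha$ and $|\nabla f^r|\le Cr^{\alpha-1}$. If $\nabla f$ is $\alpha$-Hölder, then $|f-f^r|\le Cr^{1+\alpha}$.

**Lemma II.1** (Bernstein [14, Lemma 2.1]). If a bounded $f$ has Fourier support in $\{|\xi|\le2/r\}$, then $\|\nabla^kf\|_\infty\le C_kr^{-k}\|f\|_\infty$. If the support lies in $\{1/(2r)\le|\xi|\le2/r\}$, then also $\|f\|_\infty\le C_kr^k\|\nabla^kf\|_\infty$.

**Lemma II.2.** Let $V,s>0$, $0\le b\le1/8$, $0<\eta\le1/8$ and $\delta=\eta s^2/(2V)$. Consider a scalar process with adapted drift,
$$d\xi=u\,dt+s\sqrt{1-b\cos\theta}\,dB,\qquad\theta=\xi/\delta.$$
Fix $t$ and write $\langle f\rangle=\mathbb E\int_t^{t+1}f$. If $\epsilon:=(\langle|u-V|\rangle+2\delta)/V\le1$, then
$$\langle\cos^2\theta\rangle\ge3/8,\qquad\langle\cos\theta\rangle\ge b/4-2\eta\epsilon.$$
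If moreover $b=0$, then $|\langle\cos\theta\rangle|\le2\eta\epsilon$.

*Proof.* Itô's formula for $Q(\theta)$ gives
$$\langle(1-b\cos\theta)Q''\rangle+\frac\eta V\langle uQ'\rangle=\frac{\eta\delta}V\,\mathbb E[Q(\theta)]_t^{t+1}.$$
Hence $|\langle(1-b\cos\theta)Q''+\eta Q'\rangle|\le\eta\epsilon$ whenever $|Q|,|Q'|\le1$. The choice $Q=\frac12\cos2\theta$ yields $|\langle\cos2\theta\rangle|\le b+\eta\le1/4$, which is the first claim. The choices $Q=\cos\theta$ and $Q=\sin\theta$ yield
$$|\langle\cos\theta-b\cos^2\theta+\eta\sin\theta\rangle|\le\eta\epsilon,\qquad|\langle\sin\theta-\eta\cos\theta\rangle|\le b/2+\eta\epsilon.$$
Therefore $|(1+\eta^2)\langle\cos\theta\rangle-b\langle\cos^2\theta\rangle|\le b/16+2\eta\epsilon$, and the other claims follow. ∎

### C. Stability

**Definition II.1.** The error is mean-square globally exponentially ultimately bounded (MS-GEUB) with residual $\rho$ if $\mathbb E|e_t|^2\le C\exp(-ct)\,\mathbb E|e_0|^2+\rho$ for all $t\ge0$.

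**Lemma II.3.** If $dz=b\,dt+\Sigma\,dB$ and $2z^Tb+\|\Sigma\|_F^2\le-k_1|z|^2+k_2$ with $k_1,k_2>0$, then $\mathbb E|z_t|^2\le\exp(-k_1t)\,\mathbb E|z_0|^2+k_2/k_1$.

This standard bound follows from Itô's formula for $\exp(k_1t)|z_t|^2$, localization and Fatou's lemma.

## III. Centralized Optimization Problem

**Problem 1.** Using $g,H,w$ measured at $(t,x_t)$, make the state of
$$dx_t=u\,dt+\sigma(t,x_t)\,dB(t),\qquad x_t\in\mathbb R^n,$$
track $x_t^*=\arg\min F(t,\cdot)$.

Fix positive constants $h<L$, $l$, $v$, $M$ and $\nu\le1/(2n)$, and exponents $\alpha,\beta\in[0,1]$.

**Assumption III.1** (class $\mathcal S_\beta$). The diffusion is Borel and $\|\sigma\|_F\le\bar\sigma$. If $\beta>0$, we also require that $A=\bar\sigma^{-2}\sigma\sigma^T$ be continuous, with $A\succeq\nu I$ and $|A(t,x)-A(t,y)|\le M|x-y|^\beta$.

**Assumption III.2** (class $\mathcal F_\alpha$). The gradient $g$ is $C^1$ in $(t,x)$, and:

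1. $hI\preceq H\preceq LI$;
2. $|w(t,x)-w(t,y)|\le l|x-y|$ and $|w(t,x_t^*)|\le v$;
3. if $\alpha>0$, then $|H(t,x)-H(t,y)|\le M|x-y|^\alpha$.

**Remark III.1.** The class $\mathcal S_0$ is the noise class of [1]. Compared with [1], Assumption III.2 allows $H$ to depend on $x$ and adds the bounds $L$ and $v$. The gain condition of [1] reads $\gamma>l/h^2$.

For a given protocol, let $\rho_{\alpha,\beta}$ be the supremum of $\mathbb E|e_t|^2$ over $F\in\mathcal F_\alpha$, $\sigma\in\mathcal S_\beta$, $t\ge0$, and all weak solutions on $[0,t]$ with $e_0=0$. Any residual valid on these classes is at least $\rho_{\alpha,\beta}$. Put
$$\kappa=\min\{1/2,\ \alpha+\min\{\alpha,\beta\}\}.$$

**Theorem III.1.** Let $\alpha>0$ and $\gamma>0$. For sufficiently small $\bar\sigma$, every solution under (1) with $F\in\mathcal F_\alpha$ and $\sigma\in\mathcal S_\beta$ is MS-GEUB with residual $C\bar\sigma^{4\kappa}$.

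*Proof.* **Step 1: the smoothed gradient.** Put $\delta=\bar\sigma^2$, $G=g^\delta$ and $y_t=G(t,x_t)$. Since $hI\preceq\nabla G=H^\delta\preceq LI$, the map $G(t,\cdot)$ is a bi-Lipschitz diffeomorphism. Also $|G-g|\le L\delta$, so it suffices to bound $y_t$.

We have $|w^\delta-w|\le l\delta$ and $|w(t,x_t)-w(t,x_t^*)|\le C(|y_t|+\delta)$. Itô's formula therefore gives
$$dy=\big[-\gamma H^\delta y+R+O(\delta+\delta^\alpha|y|)\big]dt+H^\delta\sigma\,dB,\tag{2}$$
where
$$R=(H-H^\delta)H^{-1}w(t,x_t^*)+\tfrac\delta2A:\nabla^2G,\qquad|R|\le C\delta^\alpha.$$
Lemma II.3 gives the residual $C(\delta+\delta^{2\alpha})$, which settles the case $\beta=0$.

Now let $\beta>0$. A bounded Hölder function is Hölder with every smaller exponent, so we may assume $0<\beta\le\alpha$ and $\alpha+\beta=\kappa$. Regard $R$ and $D=\frac12H^\delta AH^\delta$ as functions of $(t,y)$. Both are bounded and continuous, and $D$ is uniformly elliptic and $\beta$-Hölder in $y$.

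**Step 2: cancellation in $R$.** Set
$$\ell=\delta^{(1-\kappa)/(1-\alpha)},\qquad\ell_j=2^{-j}\ell,\qquad m_j=\delta\max\{\ell_j,\delta\}^{\alpha-1}.$$
Then $\delta\le\ell\le\delta^{1/2}$ and $m_0=\delta^\kappa$. Take a real Schwartz function $\varphi$ whose Fourier transform equals 1 on $|\xi|\le1$ and 0 on $|\xi|\ge2$. Let $S_j$ be convolution in $y$ with $\ell_j^{-n}\varphi(\cdot/\ell_j)$. Put $\Delta_0=S_0$ and $\Delta_j=S_j-S_{j-1}$ for $j\ge1$. We claim that
$$\|\Delta_jR\|_\infty\le Cm_j\qquad(j\ge0).\tag{3}$$

For $\ell_j\le\delta$, this follows from $|R|\le C\delta^\alpha$. For $r=\ell_j\in[\delta,\ell]$, return to the variable $x$:
$$S_jR(y)=\int R\,\Phi\det H^\delta\,dx,\qquad\Phi(x)=r^{-n}\varphi\big((y-G(t,x))/r\big).$$
Here $\|\Phi\|_1\le C$ and $\|\nabla\Phi\|_1\le C/r$. Suppose $|f|\le Cs^\alpha$, $|\nabla f|\le Cs^{\alpha-1}$, and $q$ is bounded and $\beta$-Hölder. Replacing $q$ by $q^s$ and then integrating by parts gives
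$$\Big|\int(\partial_kf)\,q\,\Phi\,dx\Big|\le C(s^{\kappa-1}+s^\alpha/r).\tag{4}$$

For the first term of $R$, apply (4) with $s=\delta$, $f=(g-G)/\delta$ and $q=(\det H^\delta)H^{-1}w(t,x_t^*)$. For the second term, which is linear in $\nabla H^\delta$, write
$$H^\delta=H^{r'}+\sum_{s=\delta,2\delta,\dots,r'/2}(H^s-H^{2s}),$$
where $r'\in[r,2r)$ is $\delta$ times a power of two. Apply (4) to each difference with $q=(\det H^\delta)A$, and use $|\nabla H^{r'}|\le Cr^{\alpha-1}$. Summing the geometric series gives $|S_jR|\le C(\delta^\kappa+\delta r^{\alpha-1})\le Cm_j$. This proves (3).

**Step 3: a change of variables.** Fix a horizon $T$ and a small constant $r_0$. Let $\pi$ be the projection onto the ball $|y|\le r_0$, and put
$$D_0(t)=D(t,0),\qquad D_1(t,y)=D(t,\pi y)-D_0(t).$$
Then $D_1$ is $\beta$-Hölder and $|D_1|\le Cr_0^\beta$. Choose $J$ so large that $\tilde R=S_JR$ satisfies $|R-\tilde R|\le\delta^\kappa$ for $t\le T$ and $|y|\le r_0$.

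Put $\tilde m_j=2^{-(j-J)_+}m_j$. We work in the Banach space of bounded continuous functions on $[0,T]\times\mathbb R^n$ with
$$\|f\|_*=\sup_{j\ge0}\|\Delta_jf\|_\infty/\tilde m_j<\infty.$$
Since $\Delta_jS_J=0$ for $j\ge J+2$, (3) gives $\|\tilde R\|_*\le C$. No constant below depends on $J$ or $T$.

Let $\lambda=\delta/\ell^2$, and let $\mathcal N_{t,s}$ be the centered Gaussian density with covariance $2\delta\int_t^sD_0$. To each $f$ associate
$$\chi(t)=\int_t^T\exp(-\lambda(s-t))\,\mathcal N_{t,s}*f(s)\,ds,$$
which solves $(\partial_t+\delta D_0:\nabla^2-\lambda)\chi=-f$. For $j\ge1$, Lemma II.1 and $\|\nabla^4\mathcal N_{t,s}\|_1\le C(\delta(s-t))^{-2}$ imply
$$\|\mathcal N_{t,s}*\Delta_jf\|_\infty\le C\min\{1,\ \ell_j^4(\delta(s-t))^{-2}\}\|\Delta_jf\|_\infty.$$
Integrate in $s$, using the exponential factor when $j=0$. Lemma II.1 then gives
$$\|\nabla^k\Delta_j\chi\|_\infty\le C\delta^{-1}\ell_j^{2-k}\tilde m_j\|f\|_*\qquad(k=0,1,2).$$
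Since $\sum\tilde m_j<\infty$, we have $\chi\in C^{1,2}$. Since $\tilde m_j\le\delta\ell_j^{\alpha-1}$,
$$|\chi|\le C\ell^{1+\alpha}\|f\|_*,\qquad|\nabla\chi|\le C\ell^\alpha\|f\|_*,\qquad|\nabla\chi-S_{j-3}\nabla\chi|\le C\ell_j^\alpha\|f\|_*.\tag{5}$$

Define the linear map
$$\mathcal Tf=\sum_{j\ge0}\Big[\delta(S_{j-3}D_1):\nabla^2\Delta_j\chi+(S_{j-3}\nabla\chi)\Delta_j\tilde R\Big].$$
Its $j$-th term is at most $C(r_0^\beta+\ell^\alpha)\tilde m_j\|f\|_*$ and is annihilated by $\Delta_k$ unless $|k-j|\le3$. Consecutive weights $\tilde m_j$ differ by a factor of at most 2. Hence $\|\mathcal T\|\le1/2$ once $r_0$ and then $\delta$ are small. We take the solution of $f=\tilde R+\mathcal Tf$, which has $\|f\|_*\le C$.

For $|y|\le r_0$, the associated $\chi$ satisfies
$$\begin{aligned}\partial_t\chi+\delta D:\nabla^2\chi+(I+\nabla\chi)R={}&\lambda\chi+(I+\nabla\chi)(R-\tilde R)\\&+\sum_{j\ge0}\delta(D_1-S_{j-3}D_1):\nabla^2\Delta_j\chi\\&+\sum_{j\ge0}(\nabla\chi-S_{j-3}\nabla\chi)\Delta_j\tilde R.\end{aligned}$$
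By (5), the right side is bounded by $C\delta^\kappa+C\sum_j\ell_j^\beta m_j$. Splitting this sum at $\ell_j=\delta$ shows that the bound is $O(\delta^\kappa)$.

**Step 4: conclusion.** Let $\Theta$ be a smooth cutoff that equals 1 on $|y|\le r_0/2$ and is supported in $|y|\le r_0$. Put $z=y+\Theta(y)\chi(t,y)$, so that $|z-y|\le C\delta^\kappa$.

In Itô's formula for $z$, the term $(1-\Theta)R$ and the terms containing $R\cdot\nabla\Theta$ are $O(\delta^\alpha)$ and vanish for $|y|<r_0/2$. They are therefore $O(\delta^\alpha|y|)$. The second-order terms involving derivatives of $\Theta$ are $O(\delta)$. With (2) and (5), we obtain
$$dz=\big[-\gamma H^\delta z+O(\delta^\kappa+\ell^\alpha|z|)\big]dt+O(\bar\sigma)\,dB.$$
Lemma II.3 gives the residual $C\delta^{2\kappa}$ on $[0,T]$, and $T$ is arbitrary. ∎

The next theorem shows that this exponent is optimal.

**Theorem III.2.** Consider a protocol $u=P(H,w)+d_t$ whose closed loop has a solution on $[0,1]$ for smooth data. The predictor $P$ is any Borel function of the current measurements, and may depend on $\bar\sigma$. The correction $d_t$ is any adapted process, possibly depending on $F$ and $\sigma$, such that
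$$\mathbb E|d_t|^2\le\Gamma^2\sup_{s\le t}\mathbb E|g(s,x_s)|^2\qquad(t\le1)$$
for a fixed gain $\Gamma$. Then $\rho_{\alpha,\beta}\ge c\bar\sigma^{4\kappa}$ for all $\alpha,\beta\in[0,1]$ and sufficiently small $\bar\sigma$.

*Proof.* Write $\rho=\rho_{\alpha,\beta}$, $H_0=(h+L)/2$ and $s^2=3\bar\sigma^2/(4n)$. Let $\xi$ be the first coordinate of $x$. We use costs
$$F(t,x)=\phi(\xi)-vt\xi+\tfrac{H_0}2\sum_{k\ge2}x_k^2,\qquad\phi'(0)=0.\tag{6}$$
Let $P_1(k)$ be the first component of $P$ when $\phi''=k$. Note that $\mathbb E|d_t|^2\le C\rho$ for $t\le1$.

First take $\phi''\equiv k\in[h,L]$ and $\sigma=sI$. At time 1,
$$\xi_1-\xi_1^*=P_1(k)-v/k+\int_0^1(d_t)_1\,dt+sB_1(1).$$
Comparing means and standard deviations gives
$$|P_1(k)-v/k|\le C\sqrt\rho,\qquad s\le C\sqrt\rho.\tag{7}$$
This settles the case $\kappa=1/2$.

For $\kappa<1/2$, put $V=v/H_0$, $\delta=s^2/(16V)$, $\theta=\xi/\delta$, $a=c_0\delta^\alpha$ and $b=c_0\delta^\beta$. Choose
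$$\phi''=\frac{H_0}{1+a\cos\theta},\qquad\sigma=s\sqrt{1-b\cos\theta}\;I.$$
For a small constant $c_0$, these smooth data belong to $\mathcal F_\alpha$ and $\mathcal S_\beta$. By (7), the drift of $\xi$ differs from $V(1+a\cos\theta)$ by at most $C\sqrt\rho$ in $L^2$.

Apply Lemma II.2 with $\eta=1/8$ and $\epsilon\le a+C(\sqrt\rho+\delta)/V$. We may assume that this bound is at most 1, since otherwise $\rho\ge c$. We obtain
$$\mathbb E\xi_1\ge V(1+ab/4-a^2/4)-C(\sqrt\rho+\delta).$$
On the other hand, $\phi''$ has mean $H_0/\sqrt{1-a^2}$ over a period, so
$$\xi_1^*=V\sqrt{1-a^2}+O(\delta)\le V(1-a^2/2)+C\delta.$$
Subtracting gives
$$Va(a+b)/4\le C(\sqrt\rho+\delta).\tag{8}$$
Since $a(a+b)\ge c_0^2\delta^\kappa$, the result follows. ∎

**Remark III.2.** The theorem covers (1), the Newton correction of [3], and fixed-gain integral action started at zero. The constant $C$ in (8) does not depend on $v$. For $\beta=0$, $\alpha<1$ and fixed $\bar\sigma$, the left side of (8) grows like $v^{1-\alpha}$. In that case the bound $v$ cannot be dropped.

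One might try to remove the bias by filtering the Hessian before inverting it. Under the noise assumption of [1], this does not change the exponent.

**Theorem III.3.** Let $u=-\gamma g-Z_t^{-1}w$. Here $Z_t$ is any deterministic, measurable, non-anticipating functional of the measurements $(H,w)(s,x_s)$, $s\le t$, and may depend on $\bar\sigma$. Assume that $Z_t$ is symmetric with spectrum in a fixed interval $[h',L']\subset(0,\infty)$. Then, for sufficiently small $\bar\sigma$,
$$\rho_{\alpha,0}\ge c\bar\sigma^2+c\big(\bar\sigma^2/\log(1/\bar\sigma)\big)^{2\alpha},$$
where $c$ may also depend on $h'$ and $L'$.

*Proof.* We construct a noisy run and a noise-free run that give the estimator identical measurements but require different motions.

Write $\rho=\rho_{\alpha,0}$. For the costs (6), the drift of $\xi$ is $P_t-\gamma g_t$, where $g_t=\phi'(\xi_t)-vt$. The term $P_t=v(Z_t^{-1})_{11}$ lies in $[p_0,p_1]=[v/L',v/h']$ and is a causal functional of $k_t=\phi''(\xi_t)$.

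For quadratic $\phi$, $P_t$ is deterministic, so $\rho\ge c\bar\sigma^2$ as in (7). It remains to obtain the second term when $\alpha<1/2$. We may assume $\gamma L\sqrt\rho<p_0/2$.

**Step 1: the noisy run.** Let $f(\theta)=\min\{p_0\cos\theta,p_1\cos\theta\}$. Choose a smooth $2\pi$-periodic function $\mu\ge1$, so large near 0 that $f_0:=\int f\mu/\int\mu>0$. For small constants $\eta$ and $c_0$, put
$$\delta=\eta\bar\sigma^2,\qquad r_*=\delta/\log(1/\delta),\qquad a=c_0r_*^\alpha,\qquad\theta=\xi/\delta.$$
Take $\phi''=H_0+a\cos\theta$. Let the noise act only on $\xi$, with martingale part $dm=\bar\sigma\mu(\theta)^{-1/2}dB_1$. A weak solution exists by Girsanov's theorem.

Let $Q$ be a periodic solution of $Q''=\mu(f-f_0)$. Itô's formula gives
$$\int_0^1(f(\theta_t)-f_0)\,dt=2\eta\Big(\delta[Q(\theta)]_0^1-\int_0^1Q'(\theta)\,d\xi\Big).$$
The drift of $\xi$ is at most $C(1+|\xi|)$ in size, so the right side has $L^1$ norm at most $C\eta$, with $C$ independent of $\eta$. Fix $\eta$ so small that, with probability at least $7/8$,
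$$\int_0^1P_t\cos\theta_t\,dt\ge f_0/2.\tag{9}$$

Integrating the equation for $\xi$ gives
$$\int_0^1(H_0P_t-v)\,dt=g_1+\gamma H_0\int_0^1g_t\,dt-H_0m_1+O(\delta).$$
Hence, with probability at least $7/8$,
$$\Big|\int_0^1(H_0P_t-v)\,dt\Big|\le C(\sqrt\rho+\bar\sigma).\tag{10}$$

The process $m/\bar\sigma$ is a Brownian motion run on a 1-Lipschitz clock. By Lévy's modulus of continuity, with probability at least $7/8$,
$$|m_t-m_s|\le C\bar\sigma\sqrt{r(1+\log(1/r))}\qquad(s,t\le1,\ r=|t-s|).$$
On this event the drift is bounded, by Gronwall's inequality. For $r\le r_*$, it follows that
$$|\theta_t-\theta_s|^2\le C(r/r_*)(1+\log(r_*/r))\le C(r/r_*)^{2\alpha}.$$
Using $|k_t-k_s|\le2a$ for larger $r$, we get
$$|k_t-k_s|\le Cc_0|t-s|^\alpha\qquad(s,t\le1),\tag{11}$$
with $C$ independent of $c_0$. Fix one sample path that satisfies (9)–(11).

**Step 2: the noise-free run.** With $k_t$ and $P_t$ taken from this path, solve
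$$\dot{\tilde g}=k_t(P_t-\gamma\tilde g)-v,\qquad\dot{\tilde\xi}=P_t-\gamma\tilde g,\qquad\tilde g_0=\tilde\xi_0=0.$$
Let $T\le1$ be maximal such that $\gamma|\tilde g|\le p_0/2$ on $[0,T]$. On this interval $\dot{\tilde\xi}\ge p_0/2$. We may therefore define $\tilde\phi''(\tilde\xi_t)=k_t$, extend $\tilde\phi''$ by constants, and set $\tilde\phi'(0)=0$. By (11), the resulting cost (6) belongs to $\mathcal F_\alpha$ if $c_0$ is small.

Differentiation shows that $\tilde\phi'(\tilde\xi_t)-vt=\tilde g_t$. The estimator receives the same measurements as before, so $\tilde\xi$ is the first coordinate of a closed-loop solution with $\sigma=0$. Thus $|\tilde g|\le L\sqrt\rho$ on $[0,T]$. This forces $T=1$ and gives $|\int_0^1(k_tP_t-v)\,dt|\le C\sqrt\rho$.

Comparing with (10) and using (9), we find $af_0/2\le C(\sqrt\rho+\bar\sigma)$. Since $\bar\sigma=o(a)$, we conclude that $\rho\ge ca^2$. ∎

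When the diffusion is constant, memory and randomization do help. Let $t_k=k\tau$, and let $\Xi_k$ be independent standard Gaussian vectors, independent of $B$ and $x_0$. Write $g_k=g(t_k,x_{t_k})$, and let $\bar H_k,\bar w_k$ be the averages of the measured $H,w$ over $[t_k,t_{k+1}]$. Starting from $p_0=0$, apply on this interval the constant control $U_k$ given by
$$U_k=p_k+\Xi_k-\gamma g_k,\qquad p_{k+1}=p_k-L^{-1}\big[\bar H_k(p_k+\Xi_k)+\bar w_k\big].\tag{12}$$
The second formula is a dithered Richardson iteration for $Hp=-w$.

**Theorem III.4.** Let $\gamma>0$ and $F\in\mathcal F_\alpha$, and let $\sigma$ be a constant, possibly singular matrix with $\|\sigma\|_F\le\bar\sigma$. Put $\tau^2=\bar\sigma^2$ if $\alpha>0$, and $\tau^2=\bar\sigma^2\log(1/\bar\sigma)$ if $\alpha=0$. For sufficiently small $\bar\sigma$, the error under (12) is MS-GEUB with residual $C\tau^2$.

*Proof.* Let $\mathbb E_k$ denote expectation given the past before $\Xi_k$ is drawn, and put
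$$N_k=g_{k+1}-g_k-\tau(\bar H_kU_k+\bar w_k).$$
Measure time and $B$ from $t_k$, so that $x_t=x_0+tU_k+\sigma B_t$. The reversed process $\hat B_r=B_{\tau-r}$ is a Brownian bridge: $d\hat B_r=dW_r-\hat B_r\,dr/(\tau-r)$, where $W$ is a Brownian motion in the reversed filtration.

Apply Itô's formula to $g$ along the path in both time directions and subtract, as in [15]. The second-order terms cancel, leaving
$$2N_k=\int_0^\tau H\sigma\,dB-\int_0^\tau H\sigma\,dW+\int_0^\tau H\sigma B_t\,\frac{dt}t.$$
The middle integral is taken along the reversed path. For $g\in C^1$, the identity follows by mollifying $g$ while keeping the path fixed. Hence $\mathbb E_k|N_k|^2\le4L^2\bar\sigma^2\tau\le C\tau^3$.

To bound the mean, write $x_t=m_t+Y_t$, where $Y_t=t\Xi_k+\sigma B_t$ and $m_t$ is determined by the past. With $\Sigma=\sigma\sigma^T$, the centered Gaussian vector $\mathbb E[\sigma B_t\mid Y_t]$ has covariance $t\Sigma^2(\Sigma+tI)^{-1}$. Its $L^2$ norm is therefore at most $\min\{\bar\sigma\sqrt t,\bar\sigma^2\}$.

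For $t\ge\bar\sigma^2$, the $L^2$ norm of $H(t,x_t)-H(t,m_t)$ is at most $Ct^\alpha$. Since $\mathbb E_k[H(t,m_t)\sigma B_t]=0$, the Cauchy–Schwarz inequality gives
$$|\mathbb E_kN_k|\le C\int_0^{\bar\sigma^2}\bar\sigma t^{-1/2}dt+C\bar\sigma^2\int_{\bar\sigma^2}^\tau t^{\alpha-1}dt\le C\tau^2.$$

Put $y_k=g_k+L\tau p_k$. By (12),
$$y_{k+1}=(I-\gamma\tau\bar H_k)y_k+\gamma L\tau^2\bar H_kp_k+N_k.$$
The two bounds on $N_k$ and Young's inequality give
$$\mathbb E_k|y_{k+1}|^2\le(1-\gamma h\tau)|y_k|^2+C\tau^3(1+|p_k|^2).$$

Since $|\dot x^*|\le v/h$, throughout the sampling interval we have
$$\mathbb E_k|e_t|^2\le C\big(|y_k|^2+\tau^2(1+|p_k|^2)\big).\tag{13}$$
Together with $|w|\le v+l|e_t|$ and $|I-\bar H_k/L|\le1-h/L$, this yields
$$\mathbb E_k|p_{k+1}|^2\le(1-c)|p_k|^2+C(1+|y_k|^2).\tag{14}$$

For a large constant $C_1$, the function $V_k=|y_k|^2+C_1\tau^3|p_k|^2$ thus satisfies $\mathbb E_kV_{k+1}\le(1-\gamma h\tau/2)V_k+C\tau^3$. It follows that $\mathbb E|y_k|^2\le C\exp(-ct_k)\mathbb E|e_0|^2+C\tau^2$. Then (14) gives $\mathbb E|p_k|^2\le C+C\exp(-ct_k)\mathbb E|e_0|^2$, and (13) completes the proof. ∎

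## IV. Distributed Optimization Problem

**Problem 2.** Make $N\ge2$ scalar agents $dx_i=u_i\,dt+\bar\sigma\,dB(t)$ track the minimizer $x_t^*$ of $\sum_if_i(t,\cdot)$. As in [1], the Brownian motion is common to all agents.

The protocol of [1] estimates the average of the local Hessians $H_i$ and inverts the estimate:
$$\begin{aligned}z_i&=\zeta_i+H_i(t,x_i),\qquad\dot\zeta_i=-\sum_j\tilde a_{ij}\psi_1(z_i-z_j),\qquad\zeta_i(0)=0,\\u_i&=-\sum_j\tilde a_{ij}\psi_2(x_i-x_j)-\gamma\nabla f_i(t,x_i)-z_i^{-1}\nabla_{xt}f_i(t,x_i).\end{aligned}\tag{15}$$
Here $0<p<1<q$. The function $\psi_1$ is a positive combination of $\mathrm{sig}^p$, $\mathrm{sig}^q$ and $\mathrm{sign}$, and $\psi_2$ is a positive combination of $\mathrm{sig}^p$, $\mathrm{sig}^q$ and the identity. At zero, the sign may take any values in $[-1,1]$ that are antisymmetric in $i,j$.

Consider the costs
$$f_i(t,x)=\tfrac12(x-vt)^2-s_ia\delta^2\cos(x/\delta),\qquad(s_1,\dots,s_N)=(1,-1,0,\dots,0).\tag{16}$$
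Their sum is exactly quadratic, and $x_t^*=vt$.

**Theorem IV.1.** Fix the graph, the parameters of (15), $v>0$ and $0\le\alpha<1/4$. There are constants $c_0,\eta>0$ such that the following holds for sufficiently small $\bar\sigma$, with $\delta=\eta\bar\sigma^2/(2v)$ and $a=c_0\delta^\alpha$. Every solution of (15)–(16) with all $x_i(0)=0$ satisfies
$$\sup_{t\le s\le t+1}\frac1N\sum_i\mathbb E|x_i(s)-x_s^*|^2\ge c\bar\sigma^{8\alpha}\qquad\text{for every }t\ge0.$$

*Proof.* We take $\bar\sigma$ small enough that $\delta\le a$. The constants $C$ below are independent of $\eta$ and $c_0$. Put $\theta_i=x_i/\delta$, so that $z_i=1+\zeta_i+s_ia\cos\theta_i$. By antisymmetry, $\sum_i\zeta_i=0$.

Let $m$ be the largest value of $|z_i-z_j|$ over the edges. Connectivity gives $|\zeta|\le C(m+a)$. For $m>0$,
$$\tfrac12\tfrac d{dt}|\zeta|^2\le-\sum_{i<j}\tilde a_{ij}|\psi_1(z_i-z_j)|\big(|z_i-z_j|-2a\big)\le-\psi_1(m)(cm-Ca).$$
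Hence $|\zeta|\le Ca$ at all times. For small $c_0$, it follows that $|z_i-1|\le Ca\le1/2$ and $|\dot\zeta|\le C$.

Let $\bar x$ be the average state, and put $\bar e=\bar x-vt$ and $\varepsilon_i=x_i-\bar x$. The noise cancels in $\varepsilon$, and
$$\tfrac12\tfrac d{dt}|\varepsilon|^2\le-c|\varepsilon|^{1+p}+Ca|\varepsilon|.$$
Thus $|\varepsilon|\le Ca^{1/p}$, and every coupling term in $u_i$ is $O(a)$. Consequently $u_i=v-\gamma\bar e+O(a)$. Averaging (15) also gives
$$d\bar e=\Big[-\gamma\bar e+\frac vN\sum_i(z_i^{-1}-1)+O(a\delta)\Big]dt+\bar\sigma\,dB.\tag{17}$$

Let $\mathcal E=\sup_{[t,t+1]}\mathbb E|\bar e|$. It suffices to show $\mathcal E\ge ca^2$, so assume $\mathcal E\le a^2$. Lemma II.2 applies to each agent with $V=v$, $b=0$ and $\epsilon\le Ca\le1$. It gives
$$|\langle\cos\theta_i\rangle|\le C\eta a,\qquad\langle\cos^2\theta_i\rangle\ge3/8.$$
Itô's formula for $\zeta_1\cos\theta_1$ gives
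$$\langle\zeta_1\cos\theta_1\rangle=-\frac\eta v\langle\zeta_1u_1\sin\theta_1\rangle+\frac{\eta\delta}v\Big(\langle\dot\zeta_1\cos\theta_1\rangle-\mathbb E[\zeta_1\cos\theta_1]_t^{t+1}\Big)=O(\eta a).$$

For $0<z\le2$, we have $z^{-1}-1\ge-(z-1)+\frac12(z-1)^2$. Keeping the square only for agent 1, we obtain
$$\Big\langle\sum_i(z_i^{-1}-1)\Big\rangle\ge-a\langle\cos\theta_1-\cos\theta_2\rangle+\tfrac{a^2}2\langle\cos^2\theta_1\rangle+a\langle\zeta_1\cos\theta_1\rangle\ge\big(\tfrac3{16}-C\eta\big)a^2.$$
Fix $\eta$ so that the last expression is at least $a^2/8$. Integrating (17) gives $(2+\gamma)\mathcal E\ge va^2/(8N)-Ca\delta$. Since $\delta=o(a)$, we have $\mathcal E\ge ca^2$, and Jensen's inequality finishes the proof. ∎

**Remark IV.1.** The a priori bounds above also hold when the sign is smoothed, so weak solutions exist by the usual tightness argument.

The costs (16) satisfy Assumptions IV.2 and IV.3 of [1] with $L_1=h_d=1/2$, $L_2=1$, $L_3=2a\delta$, $L_5=L_H=0$ and arbitrarily small $L_4$. For such data, [1, Theorem IV.3] asserts a residual $O(\bar\sigma^2)$, which Theorem IV.1 contradicts. For $\alpha=0$, the error does not even tend to zero, although the local gradients differ by only $O(\bar\sigma^2)$.

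The analysis of the estimator in [1] differentiates $H_i(t,x_i(t))$ in time. When $H_i$ depends on the state, this process has a martingale part.

## V. Examples

The examples in this section are analytical and concern the gain in (1). Without noise, $\dot g=-\gamma Hg$, so every $\gamma>0$ gives exponential convergence. With noise and $F\in\mathcal F_0$, we have
$$e^T(u-\dot x^*)\le-(\gamma h-l/h)|e|^2+2v|e|/h,$$
so the condition $\gamma>l/h^2$ of [1] still keeps the error bounded. We show that a condition of this kind is necessary. Here $n=1$, $\bar\sigma>0$ is arbitrary, and constants may depend on everything except $K$, $t$ and $x$.

Let $\mathcal H(t,\theta)\in[h,L]$ and $\mu(t,\theta)>0$ be smooth, with a common period in $t$ and period $2\pi$ in $\theta$. A bar denotes the mean over $\theta$. Assume $|\partial_t\mathcal H|\le l$ and $\bar\mu=1$, and put
$$k(t)=\overline{\mathcal H},\qquad p(t)=\overline{\mu/\mathcal H},\qquad\lambda(t)=-\gamma k-\dot kp.$$
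With $\vartheta(x)=K(x+x^3/3)$ and $s^2=\bar\sigma^2\min\mu$, define
$$g(t,x)=\int_0^x\mathcal H(t,\vartheta(y))\,dy,\qquad\sigma^2=s^2/\mu(t,\vartheta(x)).$$
These are smooth data in $\mathcal F_0$ and $\mathcal S_0$, and $x_t^*\equiv0$.

**Lemma V.1.** If $\lambda$ has positive time average and $K$ is large, the solution under (1) with $x_0=0$ satisfies $\mathbb Ex_t^2\ge c\exp(ct)$ for $t\ge1$.

*Proof.* The function $1/\vartheta'$ has total variation $2/K$. Integration by parts therefore gives $g=kx+O(1/K)$ and $w=\dot kx+O(1/K)$. Hence
$$u=\lambda x-x\dot k(1/\mathcal H-p)+O(1/K).$$
The function $\mu\dot k(1/\mathcal H-p)$ has mean zero in $\theta$, so it equals $\frac12s^2Q_{\theta\theta}$ for a smooth periodic $Q(t,\theta)$. Put $\chi=xQ(t,\vartheta(x))/\vartheta'(x)^2$. Direct differentiation gives
$$|\chi|+|\chi_t|+(1+|x|)|\chi_x|+|\chi_{xx}-xQ_{\theta\theta}|=O(1/K).$$
Thus $y=x+\chi$ starts at zero and satisfies
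$$dy=(\lambda y+O(1/K))\,dt+\sigma(1+O(1/K))\,dB.$$
Consequently, $\exp(-\int_0^t\lambda)\,y_t$ is the sum of a term that is uniformly $O(1/K)$ and a martingale. For $t\ge1$ and large $K$, the $L^2$ norm of the martingale is bounded below independently of $K$. Taking $K$ large proves the claim. ∎

**Example V.1.** Let
$$\gamma<\frac{l}{2h^2}\Big(1-\frac hL\Big).$$
Take $\mathcal H=h+k_0(t)+\psi(\theta)$. Here $k_0\in[0,\varepsilon]$ is a triangular wave of slopes $\pm l$, smoothed on a fraction $\varepsilon$ of its period. The function $\psi$ is a narrow bump with minimum 0, maximum $L-h-\varepsilon$ and mean at most $\varepsilon$.

Outside a fraction $\varepsilon$ of the period, concentrate $\mu$ so that $p=1/h+O(\varepsilon)$ when $\dot k_0<0$, and $p=1/L+O(\varepsilon)$ when $\dot k_0>0$. As $\varepsilon\to0$, the time average of $\lambda$ tends to
$$\frac l2\Big(\frac1h-\frac1L\Big)-\gamma h>0.$$
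For small $\varepsilon$, Lemma V.1 shows that the mean-square error grows exponentially. Hence on $\mathcal F_0$ the threshold $l/h^2$ cannot be lowered by more than the factor $2/(1-h/L)$.

**Example V.2.** Constant noise also suffices when the gain is small. Take $\mu=1$, so that $\sigma\equiv\bar\sigma$. For a small fixed $\varepsilon$, let
$$\mathcal H=k(t)+a(t)\cos\theta,\qquad k=\tfrac{h+L}2+\varepsilon\cos t,\qquad a=\varepsilon(1+\sin t).$$
Then $-\dot kp=\varepsilon\sin t/\sqrt{k^2-a^2}$. Pairing $t$ with $-t$ shows that its time average is positive. Thus there is $\gamma_0>0$, independent of $\bar\sigma$, such that Lemma V.1 applies to every $\gamma<\gamma_0$.

## VI. Conclusion

For $\alpha>0$ and small noise, the worst-case mean-square error of the centralized protocol on $\mathcal F_\alpha$ and $\mathcal S_\beta$ has exact order $\bar\sigma^{4\kappa}$. Memoryless predictors with finite-gain corrections cannot improve this order. For bounded diffusion, the Hessian estimators of Theorem III.3 cannot improve the exponent. For constant diffusion, protocol (12) removes the regularity threshold. In the distributed problem, a quadratic global cost does not prevent the bias.

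We have not determined whether the logarithms in Theorems III.3 and III.4 are necessary, or whether randomized predictors help under state-dependent noise. A matching upper bound for the distributed protocol also remains open.
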